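# Velocity estimation in stochastic convection-diffusion equations from local measurements: arbitrary smoothness and unknown rough diffusivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the velocity field of a linear parabolic SPDE from $N$ local measurements whose resolution tends to zero. Strauch and Tiepner obtained the pointwise rate $N^{-\beta/(2\beta+d)}$ for Hölder smoothness $\beta\in(1,2]$ and constant scalar diffusivity. We attain this rate for every $\beta>0$, in every dimension and for every compactly supported point spread function. The diffusivity may be an unknown matrix field with Hölder exponent only $\beta d/(2\beta+d)$. On a pixel grid, no derivative measurements are needed. The proof transforms the data into a regression sample with jointly sub-Gaussian errors, which also gives adaptive estimation in the supremum norm. We prove matching lower bounds for both losses when the design is dense or the point spread function is a Laplacian.

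*2020 MSC:* Primary 60H15; secondary 62G05, 62G08, 62M15

*Key words:* stochastic convection-diffusion equation, local measurements, bias reduction, time reversibility, adaptive estimation, minimax rate.

## 1. Introduction

Stochastic convection-diffusion equations model a quantity that spreads through a medium, is carried by a flow and is perturbed by noise. Often the flow is the object of interest, while the medium is heterogeneous and poorly known. On a bounded open set $\Lambda\subset\mathbb R^d$, consider

$$
dX(t)=AX(t)\,dt+dW(t),\quad 0<t\le T,\qquad X(0)=X_0,\qquad X(t)|_{\partial\Lambda}=0, \tag{1.1}
$$

where $W$ is a cylindrical Brownian motion on $L^2(\Lambda)$ and

$$
Az=\nabla\cdot(a\nabla z)+\vartheta\cdot\nabla z+cz. \tag{1.2}
$$

We want to recover the velocity field $\vartheta$. The matrix-valued diffusivity $a$ and the reaction coefficient $c$ are unknown functions as well.

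The data are local measurements in the sense of Altmeyer and Reiß [1]. For a point spread function $K$, a resolution $\delta$ and locations $x_1,\dots,x_N$, put $K_{\delta,x}=\delta^{-d/2}K((\cdot-x)/\delta)$ and

$$
X_{\delta,k}=\langle X,K_{\delta,x_k}\rangle,\qquad X^\nabla_{\delta,k}=\langle X,\nabla K_{\delta,x_k}\rangle,\qquad X^\Delta_{\delta,k}=\langle X,\Delta K_{\delta,x_k}\rangle .
$$

A scalar diffusivity can be estimated from one location [1]. For constant coefficients, Altmeyer, Tiepner and Wahl [2] estimate the velocity at rate $N^{-1/2}$ and prove a corresponding lower bound. In the different model of noisy observations, Pasemann and Reiß give a nonparametric diffusivity estimator [10] and nonparametric lower bounds for all three coefficients [11].

The closest earlier result is Theorem 3.1 of Strauch and Tiepner [12]. Their weighted augmented MLE with bandwidth $h$ uses all three measurement processes and has pointwise error

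$$
O_{\mathbb P}\big(h^\beta+(Nh^d)^{-1/2}\big),\qquad \beta\in(1,2]. \tag{1.3}
$$

They assume that $a$ is a scalar constant, that $\vartheta$ and $c$ have Hölder exponents $\beta$ and $\beta-1$, and that $K$ is the Laplacian of an even or odd $H^4$ function. For $\beta>2$ they point to additional bias terms $\delta h+\delta^2$. They also explain that a higher-order local likelihood would involve unobserved processes [12, Remark 2.1].

We remove these restrictions with a different estimator. From the measurements we compute pseudo-observations

$$
Y_k=\vartheta(x_k)+\varepsilon_k+r_k,\qquad k=1,\dots,N,
$$

where $(\varepsilon_k)$ is a sub-Gaussian vector with bounded variance proxy and the remainders $r_k$ are negligible (Theorem 3.1). Local polynomial regression on the $Y_k$ then gives the following results for quasi-uniform designs.

- The rate $N^{-\beta/(2\beta+d)}$ holds for all $\beta>0$ and $d\ge1$, in every moment. There is no floor at $\delta h$ or $\delta^2$.
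- The diffusivity may be unknown, anisotropic and spatially varying, with Hölder exponent $\beta d/(2\beta+d)$. This exponent is below both $\beta$ and $d/2$. If $d\le4$ or $\beta\le2$, the reaction coefficient need only be bounded and measurable.
- No symmetry or moment condition is placed on $K$, and $X^\Delta_\delta$ is not used. On a grid of mesh $\delta$, the processes $X_{\delta,k}$ alone suffice.
- The sup-norm rate $(\log N/N)^{\beta/(2\beta+d)}$ is attained without knowledge of $\beta$.

Several tools come from elsewhere. Fourier methods for estimating motion are classical, see Brillinger [4]. We localise resolvents by the Combes–Thomas argument [5]. We remove plug-in bias by Taylor expansion and sample splitting, using the formula of Koltchinskii and Li [8, (2.3)]; see also [7]. Adaptation uses Lepski's method [9]. The new step is an inversion of local spectral moments to arbitrary order, in which time reversibility reduces the influence of $a$ and $c$ by a factor $\delta$.

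Section 2 constructs the estimator. Upper and lower bounds are stated in Sections 3 and 4, and Section 5 contains the proofs.

**Notation.** The horizon $T$ and a constant $L\ge1$ are fixed. Constants in $\lesssim$ and $O(\cdot)$ do not depend on $\delta$, $N$, bandwidths, locations or the coefficients within their class. We write $\|\cdot\|$ for $L^2$ norms, $\|\cdot\|_q$ for the norm of $L^q(\mathbb P)$, and $\hat K$ for the unitary Fourier transform. The pairing $\langle\cdot,\cdot\rangle$ is extended bilinearly to complex functions. Polynomials carry the Euclidean inner product and norm $|\cdot|$ of their coefficients.

For $\beta>0$, the class $\mathcal H(\beta)$ consists of the functions on $\mathbb R^d$ whose derivatives up to order $\lceil\beta\rceil-1$ are bounded by $L$, with those of top order Hölder continuous with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$. For $\beta\le0$, it consists of the measurable functions bounded by $L$.

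## 2. Pointwise estimation approach

For $0<\alpha\le\beta$, let $\Theta(\alpha,\beta)$ be the set of triples $(a,\vartheta,c)$ with

$$
a=a^\top,\quad L^{-1}I\le a\le LI,\quad a\in\mathcal H(\alpha),\quad \vartheta\in\mathcal H(\beta),\quad c\in\mathcal H(\alpha-2).
$$

The operator $A$ and its adjoint $A^*z=\nabla\cdot(a\nabla z-\vartheta z)+cz$ are defined through their forms on $H^1_0(\Lambda)$. The semigroup generated by $A^*$ satisfies $\|S^*(t)\|\lesssim1$ on $[0,T]$. The solution of (1.1) is the process

$$
\langle X(t),z\rangle=\langle X_0,S^*(t)z\rangle+\int_0^t\langle S^*(t-t')z,dW(t')\rangle,\qquad z\in L^2(\Lambda).
$$

For $z$ in the domain of $A^*$, it satisfies

$$
d\langle X(t),z\rangle=\langle X(t),A^*z\rangle\,dt+\langle z,dW(t)\rangle. \tag{2.1}
$$

Let $K\ne0$ be real and compactly supported. We treat two observation schemes, each described by a vector $u=(u_0,\dots,u_d)$ with $u_0=K$.

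- **(G)** Here $K\in H^1(\mathbb R^d)$ and $u_j=\partial_jK$. The data are $X_{\delta,k}$ and $X^\nabla_{\delta,k}$.
- **(P)** Here $K\in L^2(\mathbb R^d)$ and $u_j=\frac12(K(\cdot+\mathbf e_j)-K(\cdot-\mathbf e_j))$, with unit vectors $\mathbf e_j$. The data are $\langle X,K_{\delta,y}\rangle$ at $y=x_k$ and $y=x_k\pm\delta\mathbf e_j$.

In both cases we observe $U_k(t)=\langle X(t),u_{\delta,x_k}\rangle\in\mathbb R^{d+1}$ for $0\le t\le T$.

**Local polynomial weights.** Let $\mathcal I(x,r)=\{k:|x_k-x|\le r\}$ and fix a constant $C_*$. We call the design *$n$-regular at $(x,r)$* if

$$
\#\mathcal I(x,r)\le C_*Nr^d,\qquad \sum_{k\in\mathcal I(x,r)}Q\Big(\frac{x_k-x}{r}\Big)^2\ge C_*^{-1}Nr^d|Q|^2
$$

for all real polynomials $Q$ of degree at most $n$. These are the usual design conditions, compare [12, Lemma 3.6] and [13, Section 1.6].

The least squares polynomial of degree $n$ for values $v_k$ at the points $(x_k-x)/r$, $k\in\mathcal I(x,r)$, has the form $\sum_kv_k\lambda_k^{n,x,r}$. The fit reproduces polynomials of degree at most $n$. Under regularity, the polynomials $\lambda_k^{n,x,r}$ satisfy

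$$
|\lambda_k^{n,x,r}|\lesssim(Nr^d)^{-1}\mathbf 1(k\in\mathcal I(x,r)). \tag{2.2}
$$

Fix a degree $p\in\mathbb N_0$ and a pilot radius $s\in[\delta,1]$. Put $\tau=\delta/s$, $z_{kl}=(x_l-x_k)/s$ and

$$
\ell_{kl}=\lambda_l^{p,x_k,s}-\lambda_l^{p,x_k,s}(0)+\mathbf 1(k=l).
$$

For $p=0$ this means $\ell_{kl}=\mathbf 1(k=l)$. If $p=0$, or if the design is $p$-regular at every $(x_k,s)$, then for $\deg Q\le p$

$$
\sum_lQ(z_{kl})\ell_{kl}=Q,\qquad \ell_{kl}(0)=\mathbf 1(k=l),\qquad \max_k\sum_l|\ell_{kl}|+\max_l\sum_k|\ell_{kl}|\lesssim1 . \tag{2.3}
$$

Moreover, $\ell_{kl}=0$ unless $|z_{kl}|\le1$.

**Band-averaged periodograms.** Let $m=p+2$. Choose a real $\chi\in C_c^\infty((0,T/(m+1)))$ with $\|\chi\|=1$, and put $\chi_i=\chi(\cdot-iT/(m+1))$ for $i=0,\dots,m$. Define

$$
Z_k^{(i)}(\omega)=\delta^{-2}\int_0^T\chi_i(t)\,e^{-\mathrm i\omega t/\delta^2}U_k(t)\,dt,\qquad\omega\in[1,2].
$$

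Let $E$ be the Euclidean space of triples $\gamma=(\gamma^a,\gamma^b,\gamma^c)$ consisting of a symmetric $d\times d$ matrix, a vector in $\mathbb R^d$ and a real number. For a Hermitian matrix $M=(M_{jl})_{0\le j,l\le d}$, put

$$
\pi_\omega(M)=\big(-(\operatorname{Re}M_{jl})_{j,l\ge1},\ -\omega^{-1}(\operatorname{Im}M_{j0})_{j\ge1},\ M_{00}\big)\in E .
$$

Let $\psi\in C([1,2])$ be the weight from Lemma 5.3; in scheme (G) it is $\psi=1$. With $B_0=1+\|u\|\sum_{\nu=0}^m(6L)^{\nu+1}\|\chi^{(\nu)}\|$, set

$$
\mathcal N(Z)=\frac{\int_1^2\pi_\omega\big(Z(\omega)Z(\omega)^*\big)\psi(\omega)\,d\omega}{\max(1,\|Z\|^2/B_0^2)},\qquad \hat\mu_k^{(i)}=\sum_l\mathcal N(Z_l^{(i)})\,\ell_{kl}.
$$

Thus $\hat\mu_k^{(i)}$ lies in the space $\mathcal P$ of $E$-valued polynomials of degree at most $p$.

**The mean map.** Let $\mathcal K$ be the set of symmetric matrices with spectrum in $[(3L)^{-1},3L]$. A measurable $\eta:\mathbb R^d\to E$ is *admissible* if $\eta^a\in\mathcal K$ and $|\eta^b|,|\eta^c|\le(12L)^{-1}$ everywhere. For such $\eta$, define on $\mathbb R^d$

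$$
A_\eta^*v=\nabla\cdot(\eta^a\nabla v-\eta^bv)+\eta^cv,\qquad R_{\eta,\omega}=(\mathrm i\omega-A^*_\eta)^{-1},
$$

and

$$
\mathcal M_\delta(\eta)=\int_1^2\pi_\omega\Big(\iint g_\omega g_\omega^*\,dz\,dt\Big)\psi(\omega)\,d\omega,\qquad g_\omega(t,z)=\sum_{\nu=0}^m\delta^{2\nu}\chi^{(\nu)}(t)\,R_{\eta,\omega}^{\nu+1}u(z). \tag{2.4}
$$

This is, up to a negligible error, the mean of $\mathcal N(Z^{(i)}_k)$ when $\eta=(a,\delta\vartheta,\delta^2c)(x_k+\delta\,\cdot)$. We use its Taylor polynomial at a constant $\gamma\in E$,

$$
\mathcal M^{[p]}(\gamma;f)=\sum_{j=0}^p\frac1{j!}D^j\mathcal M_\delta(\gamma)[f,\dots,f].
$$

By Lemma 5.2 this is defined for $f\in\mathcal P$. It involves only constant-coefficient resolvents on $\mathbb R^d$, which are explicit Fourier multipliers. Our model for the mean of $\hat\mu_k^{(i)}$ is

$$
F_k(P)=\sum_l\mathcal M^{[p]}\big(P(0);\,P(z_{kl}+\tau\,\cdot)-P(0)\big)\,\ell_{kl}\in\mathcal P. \tag{2.5}
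$$

**The estimator.** With $\epsilon_0$ from Proposition 5.5, define for $j=1,2$

$$
\mathcal V_j=\Big\{P\in\mathcal P:\ \tfrac1{(j+1)L}I<P^a(0)<(j+1)LI,\ \ \max\big(|P^a-P^a(0)|,|P^b|,|P^c|\big)<j\epsilon_0\Big\}.
$$

That proposition shows that $F_k$ maps $\mathcal V_2$ diffeomorphically onto an open set. Fix $\varphi\in C_c^\infty(\mathcal V_2;\mathbb R^d)$ with $\varphi(P)=P^b(0)$ on $\mathcal V_1$. Let $\Phi_k=\varphi\circ F_k^{-1}$ on $F_k(\mathcal V_2)$ and $\Phi_k=0$ elsewhere. The pseudo-observations are

$$
Y_k=\frac1\delta\sum_{j=0}^m\frac1{j!}D^j\Phi_k(\hat\mu_k^{(0)})\big[\hat\mu_k^{(1)}-\hat\mu_k^{(0)},\dots,\hat\mu_k^{(j)}-\hat\mu_k^{(0)}\big]. \tag{2.6}
$$

For a degree $n$ and a bandwidth $h$, the velocity estimator is

$$
\hat\vartheta_h(x)=\sum_kw_k(x)Y_k,\qquad w_k(x)=\lambda_k^{n,x,h}(0). \tag{2.7}
$$

**Remark 2.1** (the role of reversibility). At scale $\delta$ the velocity appears as $\delta\vartheta$, which explains the factor $1/\delta$ in (2.6). An error $\delta^\alpha$ in approximating $a$ could therefore cause an error $\delta^{\alpha-1}$ in $Y_k$. However, the operator $A_\eta^*$ is self-adjoint when $\eta^b=0$. The $b$-component of $\mathcal M_\delta(\eta)$ then vanishes exactly, however rough $\eta^a$ and $\eta^c$ are. This recovers the lost factor $\delta$.

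## 3. Convergence rates: Upper bound results

Let $\tau_0$ be the constant from Proposition 5.5.

**Assumption L.** The data follow scheme (G) or (P), and the following hold.

1. The locations lie in a fixed compact set $\mathcal J\subset\Lambda$, and $|x_k-x_l|\ge\delta/L$ for $k\ne l$.
2. The pilot radius satisfies $\delta/\tau_0\le s\le s_0$ for a sufficiently small constant $s_0$. If $p\ge1$, the design is $p$-regular at $(x_k,s)$ for every $k$.
3. The initial condition is linear in the test function, and $\|\langle X_0,z\rangle\|_q\le L\sqrt q\,\|z\|$ for $z\in L^2(\Lambda)$ and $q\ge2$.

The first condition gives $N\lesssim\delta^{-d}$ and allows the measurement supports to overlap. For $L$ large enough, the third covers deterministic $X_0\in L^2(\Lambda)$ and the stationary initial condition of an exponentially stable equation.

**Theorem 3.1.** *Let Assumption L hold and let $0<\alpha\le\min(\beta,p+1)$. Put*

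$$
\rho=\delta^\alpha+\delta s^{\alpha-1}.
$$

*Then $Y_k=\vartheta(x_k)+\varepsilon_k+r_k$, where the $\varepsilon_k$ are centred and, uniformly over $\Theta(\alpha,\beta)$,*

$$
\mathbb E\exp\Big(\sum_kv_k\cdot\varepsilon_k\Big)\le\exp\Big(C\sum_k|v_k|^2\Big),\qquad \big\|\max_k|r_k|\big\|_q\lesssim\rho \tag{3.1}
$$

*for all $v_1,\dots,v_N\in\mathbb R^d$ and every fixed $q<\infty$. The constant $C$ does not depend on $\alpha$ or $\beta$.*

**Theorem 3.2.** *In the setting of Theorem 3.1, let $n+1\ge\beta$ and let the design be $n$-regular at $(x,h)$. Then, for every $q<\infty$,*

$$
\sup_{\Theta(\alpha,\beta)}\big\|\hat\vartheta_h(x)-\vartheta(x)\big\|_q\lesssim h^\beta+(Nh^d)^{-1/2}+\delta^\alpha+\delta s^{\alpha-1}. \tag{3.2}
$$

*In particular, if $\alpha=\beta$ and $s\le h$, the bound is $h^\beta+(Nh^d)^{-1/2}$.*

The last statement extends (1.3) to all $\beta>0$. A small pilot radius allows much rougher nuisance coefficients. We call the design *quasi-uniform* if it is $\max(n,p)$-regular at $(x,r)$ for all $x\in\mathcal J$ and $r\in[C_*N^{-1/d},1]$. Put

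$$
\alpha_\beta=\frac{\beta d}{2\beta+d},\qquad \Theta(\beta)=\Theta(\alpha_\beta,\beta).
$$

**Corollary 3.3.** *Consider scheme (G) or (P) under Assumption L(1) and L(3), with a quasi-uniform design and $N\to\infty$. Choose $p=\lceil d/2\rceil-1$ and $s=\max(C_*N^{-1/d},\delta/\tau_0)$. For $0<\beta\le n+1$, $h=N^{-1/(2\beta+d)}$ and every $q<\infty$,*

$$
\sup_{\Theta(\beta)}\ \sup_{x\in\mathcal J}\big\|\hat\vartheta_h(x)-\vartheta(x)\big\|_q\lesssim N^{-\beta/(2\beta+d)} .
$$

**Remark 3.4** (convergence rate). For $N\asymp\delta^{-d}$, the rate is $\delta^{\beta d/(2\beta+d)}$. It is of smaller order than the term $\delta h$ discussed in [12, Section 3] when $d\ge3$ and $\beta>2d/(d-2)$. It is of smaller order than $\delta^2$ when $d\ge5$ and $\beta>2d/(d-4)$. Neither term is therefore intrinsic to the observation scheme.

For $d\le2$ we have $p=0$, so $Y_k$ depends on $U_k$ alone. A diffusivity with Hölder exponent $1/2$ for $d=1$, or a Lipschitz one for $d=2$, suffices for every $\beta$. We do not claim that the exponent $\alpha_\beta$ is necessary.

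In Corollary 3.3 the $Y_k$ do not depend on $\beta$, so adaptation only requires a choice of bandwidth. Let $h$ and $h'$ range over the powers of $2$ in $[C_*N^{-1/d},1]$, and put $\sigma_h=(\log N/(Nh^d))^{1/2}$. Define

$$
\hat h(x)=\max\big\{h:\ |\hat\vartheta_h(x)-\hat\vartheta_{h'}(x)|\le\varkappa\sigma_{h'}\text{ for all }h'\le h\big\}.
$$

**Corollary 3.5.** *In the setting of Corollary 3.3, there are constants $\varkappa$ and $C$, independent of $\beta$, such that for every $\beta\in(0,n+1]$*

$$
\sup_{\Theta(\beta)}\mathbb P\Big(\sup_{x\in\mathcal J}\big|\hat\vartheta_{\hat h(x)}(x)-\vartheta(x)\big|>C\Big(\frac{\log N}N\Big)^{\beta/(2\beta+d)}\Big)\to0 .
$$

**Example 3.6** (pixel data). An equidistant grid in a cube $\mathcal J$ is quasi-uniform for $C_*$ large enough. Indeed, $r^{-1}((\mathcal J\cap B(x,r))-x)$ contains a cube of fixed side length, and a Riemann sum for $Q^2$ on that cube gives the required lower bound.

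Take the grid $\delta\mathbb Z^d\cap\mathcal J$ and let $K$ be the indicator of $[-\frac12,\frac12]^d$. Scheme (P) then uses only the averages of $X$ over pixels of side $\delta$, including one layer around $\mathcal J$. Both corollaries apply with $N\asymp\delta^{-d}$.

## 4. Lower bounds

The lower bounds hold already when the nuisance coefficients are known.

**Assumption O.** Let $a=I$, $c=0$ and $X_0=0$, and suppose the following.

1. Assumption L(1) holds, $\mathcal J$ has nonempty interior, the design is quasi-uniform, and $N\to\infty$.
2. The data are $(\langle X(t),v_{\delta,x_k}\rangle)_{t\le T}$ for $k\le N$ and $v\in V$. Here $V$ is a fixed finite-dimensional space of compactly supported real $L^2$ functions. Rescaled test functions at different locations are orthogonal.
3. Either (a) $N\gtrsim\delta^{-d}$, or (b) every $v\in V$ equals $\Delta\bar v$ for some compactly supported $\bar v\in H^2(\mathbb R^d)$.

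**Theorem 4.1.** *Let Assumption O hold, and let $\beta>0$ and $x\in\mathcal J$. There are $c_1,c_2>0$ such that, for all large $N$,*

$$
\inf_{\hat\vartheta}\sup_{\vartheta\in\mathcal H(\beta)}\mathbb P_\vartheta\Big(|\hat\vartheta(x)-\vartheta(x)|\ge c_1N^{-\beta/(2\beta+d)}\Big)\ge c_2,
$$

$$
\inf_{\hat\vartheta}\sup_{\vartheta\in\mathcal H(\beta)}\mathbb P_\vartheta\Big(\sup_{\mathcal J}|\hat\vartheta-\vartheta|\ge c_1\Big(\frac{\log N}N\Big)^{\beta/(2\beta+d)}\Big)\ge c_2 .
$$

*The infima are over all estimators based on the data.*

The pointwise bound is stated in [12, Theorems 4.1 and 4.2] for stationary solutions and $K=\Delta^2\tilde K$ with smooth $\tilde K$. Case (b), with $V=\operatorname{span}\{K,\partial_jK,\Delta K\}$, covers every kernel allowed in (1.3). Case (a) covers arbitrary kernels with disjoint rescaled supports, and also Example 3.6. In these cases Corollaries 3.3 and 3.5 are minimax optimal, and observing $X_\delta^\Delta$ does not improve the rates. For sparse designs with kernels outside (b), we prove only the upper bounds.

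## 5. Technical supplement: Auxiliary results and proofs

For $\gamma\in E$ or $\gamma\in\mathcal P$, put

$$
|\gamma|_\delta=|\gamma^a|+\delta^{-1}|\gamma^b|+|\gamma^c| .
$$

For $f:\mathbb R^d\to E$, let $[f]=\sup_z(1+|z|)^{-p-1}|f(z)|$, and define $[f]_\delta$ in the same way with $|f(z)|_\delta$. The rescaled true coefficients are

$$
\eta_k(z)=(a,\delta\vartheta,\delta^2c)(x_k+\delta z).
$$

They are admissible for small $\delta$. For a fixed compactly supported $v\in L^2$, the supports of the $v_{\delta,x_k}$ have bounded overlap by Assumption L(1). Hence

$$
\sum_k|\langle f,v_{\delta,x_k}\rangle|^2\lesssim\|f\|^2,\qquad f\in L^2 . \tag{5.1}
$$

The lemmas below are proved in Section 5.5.

### 5.1. The rescaled resolvent

For an open set $\mathcal O\subset\mathbb R^d$, let $R^{\mathcal O}$ be the version of $R=R_{\eta,\omega}$ with Dirichlet conditions on $\mathcal O$. Its arguments are restricted to $\mathcal O$, and its values are extended by zero. Write $\|v\|_{(\kappa)}=\|e^{\kappa|\cdot|}(|v|+|\nabla v|)\|$.

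**Lemma 5.1.** *There is $\kappa_0>0$ such that the following hold uniformly in admissible $\eta$ and $\omega\in[1,2]$.*

1. *The operator $R^{\mathcal O}:H^{-1}(\mathcal O)\to H^1_0(\mathcal O)$ exists and has norm at most $6L$.*
2. *For $0\le\kappa\le\kappa_0$, we have $\|R(f_0+\nabla\cdot f_1)\|_{(\kappa)}\lesssim\|e^{\kappa|\cdot|}(|f_0|+|f_1|)\|$.*
3. *If $B(0,r)\subset\mathcal O$ and $r\ge2$, then $\|(R^{\mathcal O})^\nu u-R^\nu u\|\lesssim e^{-\kappa_0r}$ for $\nu\le m+1$.*

**Lemma 5.2.** *The map $\mathcal M_\delta$ is smooth in $L^\infty$ near every admissible $\eta$. For each $j\ge0$, uniformly in $\eta$ and $\delta\le1$,*

$$
|D^j\mathcal M_\delta(\eta)[f_1,\dots,f_j]|\lesssim\prod_i[f_i]. \tag{5.2}
$$

*The same bound holds for $\delta^{-2}(\mathcal M_\delta-\mathcal M_0)$. If $\|\eta^b\|_\infty\lesssim\delta$, then also*

$$
|D^j\mathcal M_\delta(\eta)[f_1,\dots,f_j]|_\delta\lesssim\prod_i[f_i]_\delta. \tag{5.3}
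$$

*The derivatives, with these bounds and their smoothness in $\eta$, extend to directions in $L^\infty+\mathcal P$.*

For $a_0\in\mathcal K$, let $\Gamma(a_0):E\to E$ be the restriction of $D\mathcal M_0((a_0,0,0))$ to constant directions.

**Lemma 5.3.** *There are $\psi\in C([1,2])$ and $c_0>0$, depending only on the scheme and on $K$, $L$ and $d$, such that*

$$
\langle\Gamma(a_0)\gamma,\gamma\rangle\ge2c_0|\gamma|^2\qquad\text{for all }a_0\in\mathcal K,\ \gamma\in E .
$$

*In scheme (G), one can take $\psi=1$.*

### 5.2. Properties of the transformed measurements

Let $G_\omega=(\mathrm i\omega-\delta^2A^*)^{-1}$ on $L^2(\Lambda)$. A change of variables gives

$$
G_\omega v_{\delta,x_k}=\big(R_{\eta_k,\omega}^{\mathcal O_k}v\big)_{\delta,x_k},\qquad\mathcal O_k=(\Lambda-x_k)/\delta, \tag{5.4}
$$

so $\|G_\omega\|\le6L$. Define

$$
\tilde Z_k^{(i)}(\omega)=\sum_{\nu=0}^m\delta^{2\nu}\int_0^T\chi_i^{(\nu)}(t)\,e^{-\mathrm i\omega t/\delta^2}\langle G_\omega^{\nu+1}u_{\delta,x_k},dW(t)\rangle. \tag{5.5}
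$$

We regard $Z=(Z_k^{(i)})$ and $\tilde Z=(\tilde Z_k^{(i)})$ as elements of the real Hilbert space $\mathbb H=L^2([1,2];\mathbb C^{d+1})^{N(m+1)}$.

**Lemma 5.4.** *Under Assumption L, the following hold.*

1. *For every $q<\infty$, we have $(\mathbb E\|Z_k^{(i)}-\tilde Z_k^{(i)}\|^q)^{1/q}\lesssim\delta^{2m}$.*
2. *If $f:\mathbb H\to\mathbb R$ is Lipschitz, then $\mathbb E\exp(f(\tilde Z)-\mathbb Ef(\tilde Z))\le\exp(C\delta^2\operatorname{Lip}(f)^2)$.*
3. *The vectors $(\mathcal N(\tilde Z_k^{(i)}))_{k\le N}$, $i=0,\dots,m$, are independent and identically distributed. Moreover, $|\mathbb E\mathcal N(\tilde Z_k^{(i)})-\mathcal M_\delta(\eta_k)|\lesssim e^{-1/(C\delta)}$.*

### 5.3. Proof of the upper bound

#### 5.3.1. The inverse of the mean map

**Proposition 5.5.** *Assume (2.3). There are $\epsilon_0,\tau_0\in(0,(24L)^{-1}]$ such that, for $\tau\le\tau_0$,*

$$
\langle F_k(P')-F_k(P),P'-P\rangle\ge c_0|P'-P|^2,\qquad P,P'\in\mathcal V_2. \tag{5.6}
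$$

*The map $F_k$ is a diffeomorphism from $\mathcal V_2$ onto an open set. Every derivative of $\Phi_k$ is bounded on $\mathcal P$, uniformly in $k$, $\delta$ and $s$.*

*Proof.* Fix $l$ and put $f=P(z_{kl}+\tau\cdot)-P(0)$ and $g=Q(z_{kl}+\tau\cdot)-Q(0)$. The derivative of $P\mapsto\mathcal M^{[p]}(P(0);f)$ in direction $Q$ is

$$
\sum_{j=0}^p\frac{D^{j+1}\mathcal M_\delta(P(0))[Q(0),f,\dots,f]}{j!}+\sum_{j=1}^p\frac{D^j\mathcal M_\delta(P(0))[g,f,\dots,f]}{(j-1)!}. \tag{5.7}
$$

Since $[f]\lesssim\epsilon_0$, the terms containing $f$ are $O(\epsilon_0|Q|)$ by (5.2). The other terms sum to $D\mathcal M_\delta(P(0))[Q(z_{kl}+\tau\cdot)]$.

In this expression, replace $\mathcal M_\delta$ by $\mathcal M_0$, the base point by $(P^a(0),0,0)$, and the direction by the constant $Q(z_{kl})$. By Lemma 5.2, the errors are $O(\delta^2|Q|)$, $O(\epsilon_0|Q|)$ and $O(\tau|Q|)$. Using $\delta\le\tau$ and (2.3), we obtain

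$$
DF_k(P)Q=\Gamma(P^a(0))Q+O\big((\epsilon_0+\tau)|Q|\big),
$$

where $\Gamma$ acts on each coefficient of $Q$.

For small $\epsilon_0$ and $\tau_0$, Lemma 5.3 gives $\langle DF_k(P)Q,Q\rangle\ge c_0|Q|^2$. Integration along segments in the convex set $\mathcal V_2$ proves (5.6). Thus $F_k$ is injective and $\|DF_k(P)^{-1}\|\le1/c_0$. All derivatives of $F_k$ are uniformly bounded by (5.2) and (2.3). By the inverse function theorem, so are those of $F_k^{-1}$. Finally, $F_k(\operatorname{supp}\varphi)$ is compact in the open set $F_k(\mathcal V_2)$, so the extension by zero is smooth. ∎

#### 5.3.2. The remainder term

**Proposition 5.6.** *In the setting of Theorem 3.1, let $\mu_k=\sum_l\mathcal M_\delta(\eta_l)\ell_{kl}$. Then*

$$
|\Phi_k(\mu_k)-\delta\vartheta(x_k)|\lesssim\delta\rho .
$$

*Proof. Step 1: polynomial approximation.* Let $\eta=(a,\delta\vartheta,\delta^2c)$, and let $\tilde\eta$ be its Taylor polynomial at $x_k$. We use degree $\lceil\alpha\rceil-1$ in the first two components and degree $\lceil\alpha\rceil-3$ in the third. If $\alpha\le2$, the third component is zero. Since $\delta^2r^{(\alpha-2)_+}\le(\delta+r)^\alpha$, we have for all $y\in\mathbb R^d$

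$$
|\eta(y)-\tilde\eta(y)|_\delta\lesssim(\delta+|y-x_k|)^\alpha,\qquad|\eta(y)-\tilde\eta(x_k)|_\delta\lesssim(\delta+|y-x_k|)^{\alpha\wedge1}.
$$

Set $P=\tilde\eta(x_k+s\,\cdot)\in\mathcal P$, so that $P^b(0)=\delta\vartheta(x_k)$ and $|P^b|\lesssim\delta$. For $|x_l-x_k|\le s$, put

$$
d_l=\delta+|x_l-x_k|,\qquad f_l=\eta_l-P(0),\qquad g_l=P(z_{kl}+\tau\cdot)-P(0).
$$

Then $[f_l]_\delta\lesssim d_l^{\alpha\wedge1}$ and $[f_l-g_l]_\delta\lesssim d_l^\alpha$.

The segment from $P(0)$ to $\eta_l$ is admissible and has $b$-component $O(\delta)$. Taylor's formula and (5.3) give

$$
|\mathcal M_\delta(\eta_l)-\mathcal M^{[p]}(P(0);g_l)|_\delta\lesssim[f_l]_\delta^{p+1}+[f_l-g_l]_\delta\lesssim d_l^\alpha, \tag{5.8}
$$

because $(p+1)(\alpha\wedge1)\ge\alpha$. Hence $|\mu_k-F_k(P)|_\delta\lesssim s^\alpha$.

For small $s$, the set $\mathcal V_1$ contains a closed ball of fixed radius around $P$. By (5.6), the minimum of $|F_k-\mu_k|^2$ over this ball is attained in its interior. The minimum is zero because $DF_k$ is invertible. So $\mu_k=F_k(P')$ for some $P'\in\mathcal V_1$, and $\Phi_k(\mu_k)=P'^b(0)$.

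*Step 2: stability in the norm $|\cdot|_\delta$.* Let $F$ satisfy (5.6) on a convex set that is a product over the three components. Let $Q,Q'$ lie in this set. Suppose that $F$ is $O(1)$-Lipschitz for $|\cdot|_\delta$ on the slice where the $b$-component equals $Q^b$. We claim that

$$
|Q'-Q|_\delta\lesssim\Xi:=|F(Q')-F(Q)|_\delta . \tag{5.9}
$$

First, (5.6) gives $|Q'-Q|\lesssim\Xi$. For $Q''=(Q'^a,Q^b,Q'^c)$, the Lipschitz assumption then gives $|F(Q'')-F(Q)|_\delta\lesssim\Xi$. Therefore $|F^b(Q')-F^b(Q'')|\lesssim\delta\Xi$. As $Q'$ and $Q''$ differ only in their $b$-components, (5.6) yields $|Q'^b-Q^b|\lesssim\delta\Xi$. This proves (5.9).

The map $F_k$ has the required Lipschitz property at $Q=P$, by (5.7), (5.3) and $|P^b|\lesssim\delta$. Thus $|P'-P|_\delta\lesssim s^\alpha$.

*Step 3: the value at the centre.* Let $g'=P'(\tau\cdot)-P'(0)$. Step 2 gives $[g'-g_k]_\delta\lesssim\tau s^\alpha$. Since $\ell_{kl}(0)=\mathbf 1(k=l)$, the map

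$$
F(\gamma):=\mathcal M^{[p]}(\gamma;g')
$$

is the constant coefficient of $F_k(\gamma+P'-P'(0))$. It therefore satisfies (5.6) on the convex product set $\{\gamma:\gamma+P'-P'(0)\in\mathcal V_2\}$. For small $s$, this set contains $P(0)$ and $P'(0)$. The Lipschitz condition of Step 2 holds at $Q=P(0)$ by (5.3) and $[g']_\delta\lesssim1$.

Now $F(P'(0))=\mu_k(0)=\mathcal M_\delta(\eta_k)$. By (5.8) with $l=k$ and by (5.3),

$$
|F(P'(0))-F(P(0))|_\delta\lesssim\delta^\alpha+\tau s^\alpha=\rho .
$$

Then (5.9) gives $|P'^b(0)-P^b(0)|\lesssim\delta\rho$. ∎

#### 5.3.3. Proof of the upper bound statements

*Proof of Theorem 3.1.* View (2.6) as a deterministic map $Y=Y(Z)$ on $\mathbb H$, and put $\tilde Y=Y(\tilde Z)$. Define

$$
\varepsilon_k=\tilde Y_k-\mathbb E\tilde Y_k,\qquad r_k=\big(\mathbb E\tilde Y_k-\vartheta(x_k)\big)+(Y_k-\tilde Y_k).
$$

The map $\mathcal N$ is a continuous quadratic map composed with the projection onto a ball. It is therefore bounded and Lipschitz. By (2.3) and Proposition 5.5,

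$$
|Y_k(Z)-Y_k(Z')|\lesssim\delta^{-1}\sum_{l,i}|\ell_{kl}|\,\|Z_l^{(i)}-Z_l'^{(i)}\|. \tag{5.10}
$$

The row and column sums of $(|\ell_{kl}|)$ are bounded. By Schur's test, $Y:\mathbb H\to(\mathbb R^d)^N$ has Lipschitz constant $O(\delta^{-1})$. Lemma 5.4(2), applied to $\sum_kv_k\cdot Y_k$, gives the first bound in (3.1).

Let $\tilde\mu_k^{(i)}$ be computed from $\tilde Z$ in place of $Z$. By Lemma 5.4(3), these variables are independent over $i$ and have a common mean $\bar\mu_k$. Multilinearity and Taylor's formula give

$$
\mathbb E\big[\delta\tilde Y_k\,\big|\,\tilde\mu_k^{(0)}\big]=\sum_{j=0}^m\frac1{j!}D^j\Phi_k(\tilde\mu_k^{(0)})\big[(\bar\mu_k-\tilde\mu_k^{(0)})^{\otimes j}\big]=\Phi_k(\bar\mu_k)+O\big(|\bar\mu_k-\tilde\mu_k^{(0)}|^{m+1}\big).
$$

By Lemma 5.4(2), the last term has expectation $O(\delta^{m+1})$. By Lemma 5.4(3), $\bar\mu_k-\mu_k$ is exponentially small in $1/\delta$. Proposition 5.6 now yields

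$$
|\mathbb E\tilde Y_k-\vartheta(x_k)|\lesssim\rho+\delta^m\lesssim\rho .
$$

Finally, (5.10) and Lemma 5.4(1) give $\|Y_k-\tilde Y_k\|_q\lesssim\delta^{2m-1}$. We may assume $q\ge d$. Since $N\lesssim\delta^{-d}$,

$$
\big\|\max_k|Y_k-\tilde Y_k|\big\|_q\lesssim N^{1/q}\delta^{2m-1}\lesssim\delta^{2m-2}\le\delta^\alpha .\qquad∎
$$

*Proof of Theorem 3.2.* Write

$$
\hat\vartheta_h(x)-\vartheta(x)=\Big(\sum_kw_k(x)\vartheta(x_k)-\vartheta(x)\Big)+\sum_kw_k(x)\varepsilon_k+\sum_kw_k(x)r_k. \tag{5.11}
$$

By (2.2), $\sum_k|w_k(x)|\lesssim1$ and $\sum_kw_k(x)^2\lesssim(Nh^d)^{-1}$. The weights reproduce the Taylor polynomial of $\vartheta$ at $x$, so the first term is $O(h^\beta)$. By (3.1), the other two terms have $L^q$ norms $O((Nh^d)^{-1/2})$ and $O(\rho)$. The last assertion follows from $\rho\le2s^\alpha$. ∎

### 5.4. Proof of the lower bound

As in [2, 12], we compare Gaussian laws through a Hilbert–Schmidt norm. Step 2 below is a version of the RKHS bound in [2, Corollary 3.3]. The perturbation identity in Step 1 is also used in [11].

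In this subsection, $\Delta$ is the Dirichlet Laplacian on $\Lambda$ and $\|\cdot\|_T$ is the norm of $L^2([0,T]\times\Lambda)$. Put $\mathcal Gf(t)=\int_0^te^{(t-t')\Delta}f(t')\,dt'$. The spectral theorem and the energy identity give

$$
\|\nabla e^{\cdot\Delta}z\|_T\le\|z\|,\qquad\|e^{\cdot\Delta}\nabla\cdot z\|_T\le\|z\|,\qquad\|\partial_t\mathcal Gf\|_T\le\|f\|_T . \tag{5.12}
$$

The second bound and Minkowski's inequality imply

$$
\|\mathcal G\nabla\cdot f\|_T\le\int_0^T\|f(t)\|\,dt. \tag{5.13}
$$

Fix $\phi\in C_c^\infty(B(0,1))$ with $\phi(0)=1$. We consider the alternatives

$$
\vartheta=\zeta\,\phi((\cdot-y)/h)\,\mathbf e_1,\qquad y\in\mathcal J,\quad\zeta\to0,\quad h\to0,\quad Nh^d\to\infty. \tag{5.14}
$$

In particular, $\delta/h\to0$. For $z\in L^2(\Lambda)$, let $\Psi[z]=-\mathcal G\nabla\cdot(\vartheta e^{\cdot\Delta}z)$. By (5.12), this function has a square integrable time derivative, and it vanishes at $t=0$.

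**Lemma 5.7.** *Let Assumption O(1) hold and let $v\in L^2(\mathbb R^d)$ have compact support. Put $z_k=e^{t_0\Delta}v_{\delta,x_k}$. Uniformly in $t_0\in[0,\delta^2]$,*

$$
\sum_k\big(\|\partial_t\Psi[z_k]\|_T^2+\|\vartheta z_k\|^2\big)\lesssim\zeta^2Nh^d .
$$

**Proposition 5.8.** *Under Assumption O and (5.14), the laws of the data satisfy $\operatorname{KL}(\mathbb P_\vartheta,\mathbb P_0)\lesssim\zeta^2Nh^d$.*

*Proof. Step 1: reduction to a Hilbert–Schmidt norm.* Define $\mathcal G_\vartheta$ like $\mathcal G$, with $S^*(t)$ in place of $e^{t\Delta}$. By the stochastic Fubini theorem, $\int_0^T\langle X(t),f(T-t)\rangle\,dt$ is centred Gaussian with variance $\|\mathcal G_\vartheta f\|_T^2$.

Put $\mathcal Bf=-\mathcal G\nabla\cdot(\vartheta f)$. By (5.13), $\|\mathcal B\|\le1/3$ for small $\zeta$. Duhamel's formula reads $\mathcal G_\vartheta=\mathcal G+\mathcal B\mathcal G_\vartheta$. Hence

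$$
\mathcal G_\vartheta=(I+\mathcal D)\mathcal G,\qquad\mathcal D=(I-\mathcal B)^{-1}\mathcal B,\qquad\|\mathcal D\|\le\tfrac12 .
$$

Rescaling an orthonormal basis of $V$ to all locations gives an orthonormal family $(v_\iota)$. Let $\omega_j=(j+\frac12)\pi/T$ for $j\ge0$. Both $e_j=\sqrt{2/T}\cos(\omega_j\cdot)$ and $\tilde e_j=\sqrt{2/T}\sin(\omega_j\cdot)$ form orthonormal bases of $L^2([0,T])$. Let $\mathcal F_J$ be the span of the $e_j\otimes v_\iota$ with $j\le J$, and let $\Pi$ be the orthogonal projection onto $\mathcal G\mathcal F_J$.

Test the data against a basis of $\mathcal F_J$ that is orthonormal for $\|\mathcal G\cdot\|_T$. The covariance is the identity under $\mathbb P_0$. Under $\mathbb P_\vartheta$ it is the compression of $(I+\mathcal D)^*(I+\mathcal D)$ to $\mathcal G\mathcal F_J$, whose eigenvalues $\lambda_i$ lie in $[1/4,9/4]$. The divergence of these two laws is

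$$
\frac12\sum_i(\lambda_i-1-\log\lambda_i)\lesssim\sum_i(\lambda_i-1)^2\lesssim\|\mathcal D\Pi\|_{\rm HS}^2\lesssim\|\mathcal B\Pi\|_{\rm HS}^2 .
$$

As $J\to\infty$, these divergences increase to that of the full data. It remains to bound $\|\mathcal B\Pi\|_{\rm HS}$ uniformly in $J$.

*Step 2: a bound for the projection.* Approximate the basis of $V$ in $L^2$ by smooth functions supported in a fixed ball, and call their rescalings $\tilde v_\iota$. By bounded overlap, a sufficiently close fixed approximation satisfies

$$
\Big\|\sum_\iota b_\iota(v_\iota-\tilde v_\iota)\Big\|\le\tfrac12|b|,\qquad\Big\|\sum_\iota b_\iota\Delta\tilde v_\iota\Big\|\lesssim\delta^{-2}|b|
$$

for every coefficient vector $b$. Put $\Omega_j=\omega_j^2+\delta^{-4}$. For $f=\sum f_{j\iota}\,e_j\otimes v_\iota\in\mathcal F_J$, define

$$
g=\sum\Omega_j^{-1}f_{j\iota}\,e_j\otimes\tilde v_\iota,\qquad\Sigma=\sum\Omega_j^{-1}f_{j\iota}^2 .
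$$

Since $g(T)=0$, integration by parts gives

$$
\tfrac12\Sigma\le\langle f,g\rangle_T=-\langle\mathcal Gf,\partial_tg+\Delta g\rangle_T\lesssim\|\mathcal Gf\|_T\,\Sigma^{1/2}.
$$

Thus the map $b\mapsto\sum b_{j\iota}\Omega_j^{1/2}\mathcal G(e_j\otimes v_\iota)$ onto $\mathcal G\mathcal F_J$ has a uniformly bounded inverse. Consequently, every bounded operator $\mathcal C$ satisfies

$$
\|\mathcal C\Pi\|_{\rm HS}^2\lesssim\sum_{j,\iota}\Omega_j\|\mathcal C\mathcal G(e_j\otimes v_\iota)\|_T^2 . \tag{5.15}
$$

*Step 3: the two cases.* In case (b), take $\mathcal C=\mathcal B$ and $z_\iota=v_\iota$. Let $\bar z_\iota$ be the corresponding rescaling of $\bar v$. In case (a), take

$$
\mathcal C=\mathcal B(I-e^{\delta^2\Delta}),\qquad z_\iota=(I-e^{\delta^2\Delta})v_\iota,\qquad\bar z_\iota=-\delta^{-2}\int_0^{\delta^2}e^{t\Delta}v_\iota\,dt .
$$

The Dirichlet heat kernel is dominated by the Gaussian kernel. By (5.12), the part of $\mathcal B$ omitted in case (a) therefore satisfies

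$$
\|\mathcal Be^{\delta^2\Delta}\|_{\rm HS}^2\le T\|\vartheta e^{\delta^2\Delta}\|_{\rm HS}^2\lesssim\zeta^2h^d\delta^{-d}\lesssim\zeta^2Nh^d .
$$

In both cases, $z_\iota=\delta^2\Delta\bar z_\iota$ and $\mathcal C\mathcal G(e_j\otimes v_\iota)=e_j*\Psi[z_\iota]$, where $*$ is convolution in time. Integration by parts in time gives

$$
\omega_j\,e_j*\Psi[z_\iota]=\tilde e_j*\partial_t\Psi[z_\iota],\qquad\delta^{-2}\Psi[z_\iota]=\partial_t\Psi[\bar z_\iota]+e^{\cdot\Delta}\nabla\cdot(\vartheta\bar z_\iota).
$$

Apply Bessel's inequality in $j$ to (5.15), and then use (5.12). This yields

$$
\|\mathcal C\Pi\|_{\rm HS}^2\lesssim\sum_\iota\big(\|\partial_t\Psi[z_\iota]\|_T^2+\|\partial_t\Psi[\bar z_\iota]\|_T^2+\|\vartheta\bar z_\iota\|^2\big).
$$

Lemma 5.7 bounds the right side by $O(\zeta^2Nh^d)$. In case (a), we also use Jensen's inequality for the average defining $\bar z_\iota$. ∎

*Proof of Theorem 4.1.* Take $\zeta=2c_1h^\beta$ in (5.14). For small $c_1$, the alternative belongs to $\mathcal H(\beta)$.

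For the pointwise bound, choose $y=x$ and $h=N^{-1/(2\beta+d)}$. By Proposition 5.8, the divergence from $\mathbb P_0$ is at most $1$ for small $c_1$. Every test between the two laws then has maximal error probability at least $e^{-1}/4$ [13, Theorem 2.2]. The two velocities differ by $2c_1h^\beta$ at $x$, which proves the first claim.

For the sup-norm bound, choose $h=(\log N/N)^{1/(2\beta+d)}$ and $M\asymp h^{-d}$ centres in $\mathcal J$ at mutual distance at least $2h$. These alternatives and $0$ are $2c_1h^\beta$-separated in the supremum norm on $\mathcal J$. Each divergence from $\mathbb P_0$ is $O(c_1^2\log N)$, hence at most $\frac1{10}\log M$ for small $c_1$. These are the hypotheses of the multiple testing bound [13, Theorem 2.5], which gives the second claim. ∎

### 5.5. Remaining proofs

#### 5.5.1. Remaining proofs for Section 3

*Proof of Corollary 3.3.* Since $\delta\lesssim N^{-1/d}$, we have $s\asymp N^{-1/d}$, and Assumption L(2) holds for large $N$. Also $\alpha_\beta<\min(\beta,d/2)$ and $d/2\le p+1$. Theorem 3.2 applies with $\rho\le2s^{\alpha_\beta}\lesssim N^{-\beta/(2\beta+d)}$. ∎

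*Proof of Corollary 3.5.* The vector $(w_k(x))_k$ has norm $O((Nh^d)^{-1/2})$ and lies in the space

$$
\big\{\big(Q(x_k)\mathbf 1(k\in\mathcal I(x,h))\big)_k:\ \deg Q\le n\big\},
$$

whose dimension is bounded. Euclidean balls have VC dimension $d+1$, so at most $(N+1)^{d+1}$ such spaces occur. Apply (3.1) and a union bound to an orthonormal basis of each. With probability $1-O(1/N)$, the second term in (5.11) is then $O(\sigma_h)$ simultaneously for all $x$ and $h$.

Let $h_*$ be the largest bandwidth in the grid not exceeding $(\log N/N)^{1/(2\beta+d)}$. For $h\le h_*$ we have $h^\beta\le\sigma_h$. Since $\rho=o(\sigma_{h_*})$, we also have $\max_k|r_k|\le\sigma_{h_*}$ with probability tending to one. On the intersection of the two events,

$$
|\hat\vartheta_h(x)-\vartheta(x)|\le C_1\sigma_h\qquad\text{for all }x\in\mathcal J,\ h\le h_*,
$$

with $C_1$ independent of $\beta$. For $\varkappa=2C_1$, this implies $\hat h(x)\ge h_*$. The error of $\hat\vartheta_{\hat h(x)}(x)$ is therefore at most $3C_1\sigma_{h_*}$. ∎

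#### 5.5.2. Remaining proofs for Section 5.1

*Proof of Lemma 5.1.* (1) The form of $\mathrm i\omega-A_\eta^*$ is

$$
\mathcal E(v,w)=\int\eta^a\nabla v\cdot\nabla\bar w-v\,\eta^b\cdot\nabla\bar w+(\mathrm i\omega-\eta^c)v\bar w .
$$

It is uniformly bounded on $H^1$. Admissibility gives

$$
\operatorname{Re}\mathcal E(v,v)+\operatorname{Im}\mathcal E(v,v)\ge(4L)^{-1}\|v\|_{H^1}^2 .
$$

Hence $|\mathcal E(v,v)|\ge(6L)^{-1}\|v\|^2_{H^1}$, and the Lax–Milgram theorem applies.

(2) Let $v=R(f_0+\nabla\cdot f_1)$ and $w(z)=\exp(\kappa\min(|z|,r))$. Since $|\nabla w|\le\kappa w$,

$$
\mathcal E(v,w^2v)=\mathcal E(wv,wv)+O(\kappa)\|wv\|_{H^1}^2 .
$$

By the equation for $v$, the left side is $O(\|w(|f_0|+|f_1|)\|\,\|wv\|_{H^1})$. For small $\kappa_0$, coercivity gives $\|wv\|_{H^1}\lesssim\|w(|f_0|+|f_1|)\|$. Now let $r\to\infty$.

(3) By (2), $\|R^ju\|_{(\kappa_0)}\lesssim1$ for $1\le j\le m+1$. The difference $R^ju-R^{\mathcal O}R^{j-1}u$ is $\mathcal E$-orthogonal to $H_0^1(\mathcal O)$. By coercivity, its $H^1$ norm is at most a constant times the distance from $R^ju$ to $H^1_0(\mathcal O)$. A cutoff between radii $r-1$ and $r$ shows that this distance is $O(e^{-\kappa_0r})$. The claim follows from

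$$
R^\nu-(R^{\mathcal O})^\nu=\sum_{j=1}^\nu(R^{\mathcal O})^{\nu-j}(R-R^{\mathcal O})R^{j-1}.\qquad∎
$$

*Proof of Lemma 5.2.* The map $f\mapsto A_f^*$ is bounded and linear from $L^\infty$ into the operators $H^1\to H^{-1}$. Thus $R$ is smooth in $\eta$, with $DR[f]=RA_f^*R$. The $j$-th derivative of $R^\nu u$ is a finite sum of products of $R$ and $A_{f_1}^*,\dots,A_{f_j}^*$, applied to $u$. In each product, every $A^*_{f_i}$ stands between two factors $R$.

For fixed $\kappa\in(0,\kappa_0]$, Lemma 5.1(2) gives

$$
\|Ru\|_{(\kappa_0)}\lesssim1,\qquad\|Rv\|_{(\kappa)}\lesssim\|v\|_{(\kappa)},\qquad\|RA_f^*v\|_{(\kappa/2)}\lesssim[f]\,\|v\|_{(\kappa)} .
$$

Hence $\|D^j(R^\nu u)[f_1,\dots,f_j]\|\lesssim\prod_i[f_i]$, and Leibniz's rule in (2.4) proves (5.2). Every term of $\mathcal M_\delta-\mathcal M_0$ carries a factor $\delta^2$, which gives the second assertion.

For $f\in\mathcal P$, we have $[f-f\mathbf 1_{B(0,r)}]\to0$ as $r\to\infty$. By (5.2), the derivatives of all orders converge under this truncation, uniformly in $\eta$. This gives the extension to $L^\infty+\mathcal P$.

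To prove (5.3), first let $\eta^b=0$. Then $A_\eta^*$ is self-adjoint and commutes with complex conjugation. We have $g_\omega(t,\cdot)=H(A_\eta^*)u$ for a bounded function $H$ on $\mathbb R$, depending on $t$ and $\omega$. Therefore

$$
\int g_{\omega,j}\,\overline{g_{\omega,0}}\,dz=\langle|H|^2(A_\eta^*)u_j,u_0\rangle\in\mathbb R .
$$

It follows that

$$
\mathcal M_\delta^b(\eta^a,0,\eta^c)=0\quad\text{identically.} \tag{5.16}
$$

Only the $b$-component in (5.3) needs more than (5.2). By multilinearity, we may assume that each $f_i$ has either only a $b$-component or none. If some $f_i$ is of the first kind, then $[f_i]=\delta[f_i]_\delta$ supplies the required factor $\delta$. Otherwise, (5.16) shows that $D^j\mathcal M_\delta^b[f_1,\dots,f_j]$ vanishes at $(\eta^a,0,\eta^c)$. The mean value theorem and (5.2) for $j+1$ then bound its value at $\eta$ by $O(\|\eta^b\|_\infty\prod_i[f_i])$. ∎

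*Proof of Lemma 5.3.* Put $\xi^\circ=\xi$ in scheme (G) and $\xi^\circ=(\sin\xi_j)_{j\le d}$ in scheme (P). Then $\hat u_j=\mathrm i\xi_j^\circ\hat K$ for $j\ge1$. For constant admissible $\gamma$, Plancherel's theorem gives

$$
\mathcal M_0(\gamma)=\int_1^2\!\!\int\frac{(-\xi^\circ\xi^{\circ\top},\,-\xi^\circ/\omega,\,1)\,|\hat K(\xi)|^2}{(\xi^\top\gamma^a\xi-\gamma^c)^2+(\omega+\gamma^b\cdot\xi)^2}\,d\xi\,\psi(\omega)\,d\omega .
$$

Differentiate at $(a_0,0,0)$ and write $\lambda=\xi^\top a_0\xi$. Since $|\hat K|^2$ is even, the terms odd in $\xi$ vanish. We obtain $\langle\Gamma(a_0)\gamma,\gamma\rangle=\mathcal Q_g(\gamma)$ for $g(\lambda)=\int_1^2\psi(\omega)(\lambda^2+\omega^2)^{-2}d\omega$, where

$$
\mathcal Q_g(\gamma)=2\int g(\lambda)\Big[\lambda\,(\xi^{\circ\top}\gamma^a\xi^\circ-\gamma^c)(\xi^\top\gamma^a\xi-\gamma^c)+(\gamma^b\cdot\xi^\circ)(\gamma^b\cdot\xi)\Big]|\hat K|^2\,d\xi .
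$$

In scheme (G), take $\psi=1$. Then $g>0$, and for $\gamma\ne0$ the bracket is a nonnegative, nonzero polynomial. So $\mathcal Q_g(\gamma)>0$, and compactness of $\mathcal K$ gives the claim.

In scheme (P), we first find a suitable $g$. The function $\hat K$ is analytic. Let $K_0\ne0$ be the lowest homogeneous term of its Taylor series at zero, of degree $\nu$. Put

$$
g_t(\lambda)=(1-\lambda/t^2)_+,\qquad\gamma_t=(t^{-3}\gamma^a,t^{-1}\gamma^b,t^{-1}\gamma^c).
$$

Substituting $t\xi$ for $\xi$ shows that, as $t\to0$,

$$
t^{-d-2\nu}\mathcal Q_{g_t}(\gamma_t)\to2\int(1-\lambda)_+\big[\lambda(\xi^\top\gamma^a\xi-\gamma^c)^2+(\gamma^b\cdot\xi)^2\big]|K_0|^2\,d\xi>0,
$$

uniformly in $a_0\in\mathcal K$ and $|\gamma|=1$. Fix $t$ so small that $\mathcal Q_{g_t}$ is uniformly positive definite.

We have $|\mathcal Q_g(\gamma)|\lesssim|\gamma|^2\sup_{\lambda\ge0}(1+\lambda^2)^2|g(\lambda)|$. It therefore suffices to approximate $g_t$ in this weighted norm by functions arising from some $\psi$. With $v=(1+\lambda^2)^{-1}$, this follows if the functions

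$$
v\mapsto\int_1^2\psi(\omega)\big(1+(\omega^2-1)v\big)^{-2}d\omega,\qquad\psi\in C([1,2]),
$$

are dense in $C([0,1])$. A signed measure annihilating all of them annihilates $(1+rv)^{-2}$ for every $r\in[0,3]$. Expansion at $r=0$ shows that all its moments vanish, so the measure is zero. The Hahn–Banach theorem gives density. ∎

#### 5.5.3. Remaining proofs for Section 5.2

*Proof of Lemma 5.4.* (1) Let $f\in C_c^\infty((0,T))$ and $v\in L^2(\Lambda)$. Apply (2.1) with $z=G_\omega v$, and integrate by parts against $f(t)e^{-\mathrm i\omega t/\delta^2}$. This gives

$$
\delta^{-2}\int fe^{-\mathrm i\omega t/\delta^2}\langle X,v\rangle\,dt=\int fe^{-\mathrm i\omega t/\delta^2}\langle G_\omega v,dW\rangle+\int f'e^{-\mathrm i\omega t/\delta^2}\langle X,G_\omega v\rangle\,dt .
$$

Applying this identity $m+1$ times yields

$$
Z_k^{(i)}(\omega)-\tilde Z_k^{(i)}(\omega)=\delta^{2m}\int\chi_i^{(m+1)}(t)\,e^{-\mathrm i\omega t/\delta^2}\langle X(t),G_\omega^{m+1}u_{\delta,x_k}\rangle\,dt .
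$$

By Assumption L(3), $\|\langle X(t),z\rangle\|_q\lesssim\|z\|$ uniformly in $t\le T$. The claim follows from $\|G_\omega\|\le6L$ and Minkowski's inequality for $q\ge2$.

(2) Let $\mathcal L:L^2([0,T]\times\Lambda)\to\mathbb H$ be obtained by replacing $dW(t)$ with $w(t)\,dt$ in (5.5). Then $\tilde Z$ is centred Gaussian with covariance $\mathcal L\mathcal L^*$. By (5.1), the bound on $G_\omega$ and Plancherel's theorem in time,

$$
\|\mathcal Lw\|_{\mathbb H}^2\lesssim\sum_{i,\nu}\int_1^2\Big\|\int\chi_i^{(\nu)}(t)e^{-\mathrm i\omega t/\delta^2}w(t)\,dt\Big\|^2d\omega\le2\pi\delta^2\sum_{i,\nu}\|\chi_i^{(\nu)}w\|^2\lesssim\delta^2\|w\|^2 .
$$

For a standard Gaussian vector $\xi$ and Lipschitz $f$, Gaussian concentration states that $\mathbb Ee^{f(\xi)-\mathbb Ef(\xi)}\le e^{\operatorname{Lip}(f)^2/2}$ [3, Theorem 5.5]. Apply it to the partial sums of the Karhunen–Loève expansion of $\tilde Z$ and pass to the limit.

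(3) The $\chi_i$ have disjoint supports, so the blocks $\tilde Z^{(i)}$ are independent. After a time shift of $W$, they differ only by a unimodular factor depending on $\omega$. This factor does not affect $\mathcal N$.

By the choice of $B_0$, we have $\mathbb E\|\tilde Z_k^{(i)}\|\le B_0-1$. By (2), the truncation in $\mathcal N$ changes the expectation by $O(e^{-1/(C\delta^2)})$. Without truncation, Itô's isometry and (5.4) give the expression (2.4) with $R^{\mathcal O_k}_{\eta_k,\omega}$ in place of $R_{\eta,\omega}$. The set $\mathcal O_k$ contains the ball of radius $\operatorname{dist}(\mathcal J,\partial\Lambda)/\delta$ around zero. Lemma 5.1(3) completes the proof. ∎

#### 5.5.4. Remaining proofs for Section 5.4

*Proof of Lemma 5.7.* Let $\mathsf k_t$ be the Dirichlet heat kernel. Let $\partial$ stand for the identity, the gradient in the first variable, or $\partial_t$, with respective orders $j=0,1,2$. The kernel $\mathsf k_t$ is nonnegative and bounded by the Gaussian kernel.

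For a solution of the heat equation on a parabolic cylinder of radius $r$, a derivative of parabolic order $j$ at the top centre is at most $Cr^{-j}$ times the supremum of the solution [6, Section 2.3.3]. Take $r$ to be a small multiple of $\sqrt t$. For $y'\in B(y,h)$ and $t\le T+1$, this gives

$$
|\partial\mathsf k_t(y',y'')|\lesssim t^{-(d+j)/2}e^{-|y'-y''|^2/(Ct)} .
$$

Call $k$ *far* if $|x_k-y|>3h$, and *near* otherwise. For far $k$, the support of $v_{\delta,x_k}$ has distance at least $h$ from $B(y,h)$. Applying (5.1) to $\partial\mathsf k_{t+t_0}(y',\cdot)$, restricted to the relevant supports, yields

$$
\sum_k|\partial e^{t\Delta}z_k(y')|^2\lesssim t^{-j-d/2},\qquad\sum_{k\text{ far}}|\partial e^{t\Delta}z_k(y')|^2\lesssim\sup_{t'>0}t'^{\,-j-d/2}e^{-h^2/(Ct')}\lesssim h^{-2j-d}. \tag{5.17}
$$

There are $O(Nh^d)$ near indices, and each has $\|\vartheta z_k\|\lesssim\zeta$. By (5.17), the far indices contribute $O(\zeta^2)$ to $\sum_k\|\vartheta z_k\|^2$. This bounds the second sum in the lemma.

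For the first sum, split $\vartheta e^{t\Delta}z_k=f_k(t)+g_k(t)$ with a smooth cutoff in $t/h^2$. We arrange that $f_k=0$ for $t\ge2h^2$ and $g_k=0$ for $t\le h^2$. By (5.12),

$$
\|\partial_t\mathcal G\nabla\cdot f_k\|_T^2\lesssim\zeta^2\int_0^{2h^2}\!\!\int_{B(y,h)}\big(|\nabla e^{t\Delta}z_k|^2+h^{-2}|e^{t\Delta}z_k|^2\big)\,dy'\,dt .
$$

This is $O(\zeta^2)$ for each near index, by (5.12). Its sum over the far indices is $O(\zeta^2)$, by (5.17).

Finally, $\partial_t\mathcal G\nabla\cdot g_k=\mathcal G\nabla\cdot\partial_tg_k$. By (5.13), Minkowski's inequality and (5.17),

$$
\Big(\sum_k\|\partial_t\mathcal G\nabla\cdot g_k\|_T^2\Big)^{1/2}\le\int_{h^2}^T\Big(\sum_k\|\partial_tg_k(t)\|^2\Big)^{1/2}dt\lesssim\zeta h^{d/2}\int_{h^2}^\infty t^{-1-d/4}\,dt\lesssim\zeta .
$$

The total is $O(\zeta^2(Nh^d+1))$, and $Nh^d\to\infty$. ∎

## References

[1] R. Altmeyer and M. Reiß (2021). Nonparametric estimation for linear SPDEs from local measurements. *Ann. Appl. Probab.* 31.

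[2] R. Altmeyer, A. Tiepner and M. Wahl (2024). Optimal parameter estimation for linear SPDEs from multiple measurements. *Ann. Statist.* 52. arXiv:2211.02496.

[3] S. Boucheron, G. Lugosi and P. Massart (2013). *Concentration Inequalities*. Oxford University Press.

[4] D. R. Brillinger (1997). An application of statistics to meteorology: estimation of motion. In *Festschrift for Lucien Le Cam*. Springer.

[5] J. M. Combes and L. Thomas (1973). Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.* 34.

[6] L. C. Evans (2010). *Partial Differential Equations*, 2nd ed. American Mathematical Society.

[7] J. Jiao and Y. Han (2017). Bias correction with jackknife, bootstrap, and Taylor series. arXiv:1709.06183.

[8] V. Koltchinskii and M. Li (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.

[9] O. V. Lepskii (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35.

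[10] G. Pasemann and M. Reiß (2024). Nonparametric diffusivity estimation for the stochastic heat equation from noisy observations. arXiv:2410.00677.

[11] G. Pasemann and M. Reiß (2025). Information bounds for inference in stochastic evolution equations observed under noise. arXiv:2505.14051.

[12] C. Strauch and A. Tiepner (2024). Nonparametric velocity estimation in stochastic convection-diffusion equations from multiple local measurements. arXiv:2402.08353.

[13] A. B. Tsybakov (2009). *Introduction to Nonparametric Estimation*. Springer.
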